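# A Polylogarithmic Approximation for the Minimum-Budget Firefighter Problem on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MinBudget version of the Firefighter problem, an infection spreads through a graph from a source. The goal is to save a given set of vertices with as few vaccinations per time-step as possible. For non-spreading vaccinations on general graphs, the best published guarantee we know of is the $O(\sqrt n)$ approximation of Anshelevich, Chakrabarty, Hate and Swamy.

We give an $O(\log^{113} n)$ approximation for this problem on all undirected graphs. The algorithm is randomized and runs in expected polynomial time. Its main component rounds fractional infection times recursively, and loses only a factor $1+O(1/\log n)$ at each level of the recursion.

## 1 Introduction

Once an outbreak has started, the scarce resource is the rate at which people can be vaccinated. Early vaccinations can then be useful even if they cut nobody off, since they force the infection onto longer routes and so leave time for later ones. This paper shows how to find such delays in an arbitrary contact network.

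**Model and the Firefighter problem** The network is an undirected graph on $n$ vertices, in which a source $s$ is infected. In each time-step we vaccinate up to $B$ vertices, and the infection then advances along one edge. The vaccine does not spread. MinBudget, also called Resource Minimization for Fire Containment, asks for the least $B$ that saves a given set $T$.

*Example 1.* Take a row of $m+1$ junctions starting at $s$. Join consecutive junctions by a path of length $D>2$ and by a path of length 2, whose middle vertex we call a shortcut. Removing two shortcuts delays the infection by $2(D-2)$ steps. Now vaccinate a $2/m$ fraction of every shortcut, at the same total cost. Every path using at least half of the shortcuts is fractionally blocked, so a path-based relaxation sees a delay of $m(D-2)/2$. Gaps of this kind are familiar from length-bounded cuts [3]. Our relaxation therefore also records how often two vertices have very different infection times.

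**Our Results** In Section 3 we prove a rounding theorem for fractional infection times on undirected graphs. In Section 4 we use it to obtain a randomized $O(\log^{113}n)$ approximation for MinBudget on undirected graphs, in expected polynomial time (Theorem 2). We have not optimized the exponent, and the improvement is asymptotic. The $O(\sqrt n)$ bound of [2] also holds for directed graphs, which our result does not cover. Table 1 gives the comparison.

| Graph class | Earlier ratio | This paper |
|---|---|---|
| Trees | $2$ [4] | |
| Directed, $\ell$ layers | $O(\log \ell)$ [2, 6] | |
| General undirected | $O(\sqrt n)$ [2] | $O(\log^{113} n)$, randomized |
| General directed | $O(\sqrt n)$ [2] | |

**Table 1.** Approximation ratios for MinBudget with non-spreading vaccinations.

**Related Work** The model is due to Hartnell [8]. The closest earlier work is that of Anshelevich et al. [2], whose $2\sqrt n$ approximation rounds a path-based LP. Most later progress concerns trees. There, Chalermsook and Chuzhoy [6] obtained $O(\log^* n)$, Adjiashvili, Baggio and Zenklusen [1] obtained a constant, and Blauth, Nöbel and Zenklusen [4] obtained 2, which is optimal unless P = NP [9]. For general undirected graphs, Lee [10] ruled out every constant factor under a variant of the Unique Games Conjecture.

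We borrow several ideas. The round-or-cut use of the ellipsoid method follows Carr et al. [5]. Choosing centers by random shifts follows Linial and Saks [12] and Miller, Peng and Xu [13]. Gluing local functions by a partition of unity is standard in Lipschitz extension [11]. Our auxiliary variables are products in the style of Sherali and Adams [14], and geometric grouping of time-steps appears in [1].

## 2 Formal description of the model

Let $G=(V,E)$ be a simple undirected graph with $|V|=n$. At time 0 only $s$ is infected. A vertex that is neither infected nor vaccinated is *vulnerable*. In step $\tau\ge1$, some vulnerable vertices are vaccinated, and then every vulnerable neighbor of an infected vertex becomes infected. Both states are permanent.

**Definition 1.** *A strategy has budget $B$ if it vaccinates at most $B$ vertices in each step. It saves $T$ if no vertex of $T$ is ever infected.*

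**Objective**

MinBudget$(G,s,T)$
*Instance:* An undirected graph $G$, a source $s$, and $T\subseteq V\setminus\{s\}$.
*Objective:* Save $T$ with the smallest possible budget, denoted $OPT$.

Throughout, we set
$$k=2\lceil\log_2 n\rceil,\qquad M=k^{12},\qquad \nu=2^{-k^2}.$$
We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration. We also assume $OPT\ge1$.

## 3 Rounding Infection Times

The full proofs for this section and the next are in Appendices C and D.

### 3.1 General Properties

We assign times to both vertices and edges, and call the elements of $\Pi=V\cup E$ *points*. Note that $|\Pi|\le n^2\le 2^k$. For a vertex $z$, let $\Pi(z)$ consist of $z$ and its incident edges. For $h:\Pi\to\mathbb R$, write
$$\operatorname{osc}_z h=\max_{\Pi(z)}h-\min_{\Pi(z)}h .$$

**Definition 2.** *Let $R$ be an integer with $1\le R\le2^k$. A labeling of range $R$ is a pair $(g,F)$, with $g:\Pi\to[0,R]$ and $F\subseteq V$, such that $\operatorname{osc}_z g\le1$ for all $z\in V\setminus F$.*

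Here $g$ stands for the infection time and $F$ for the vaccinated set. Define scales $\rho_j=R/M^j$. Let $J\ge0$ be least with $\rho_J\le M^5$, and let $A$ be least with $M^A\ge2^{4k}$. Then $\rho_J\ge1$, $M^{J+A}\le2^{5k}M$ and $J+A\le k-3$. For $0\le j<J$, put
$$K_j(t)=\frac1{1+\exp\big(k^2-|t|/(k\rho_j)\big)} .$$
This is a soft indicator of $|t|>k^3\rho_j$. Both $\ln K_j$ and $\ln(1-K_j)$ are $1/(k\rho_j)$-Lipschitz, and $|K_j'|=K_j(1-K_j)/(k\rho_j)$ away from 0.

The *profile* of a labeling is the vector $(f,x,P)$, where $f=g$, $x$ is the indicator vector of $F$, and $P_j(c,v)=K_j(g(v)-g(c))$ for $c,v\in\Pi$.

**Lemma 1.** *Every profile satisfies $x\ge0$, $P\ge0$, $P_j(v,v)\le\nu$, and*
$$P_j(c,u)\le(1+k^{-2})P_j(c,v)+x_z\qquad\text{for all } z\in V,\ u,v\in\Pi(z).\tag{1}$$

Now let $(f,x,P)$ be any vector satisfying the inequalities of Lemma 1. Draw independent integers $r_c\ge0$, for $c\in\Pi$, with $\Pr[r_c\ge m]=2^{-m}$. For $j<J$ and each *level* $0\le l\le A+1$, define the score
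$$\sigma_{j,l}(c,v)=r_c-M^lP_j(c,v).$$
The *deficit* of $c$ at $v$ is $\max_{c'}\sigma_{j,l}(c',v)-\sigma_{j,l}(c,v)$. Let $L_{j,l}(v)$ be the list of points with deficit at most 6, and let $L(v)=\bigcup_{j,l}L_{j,l}(v)$.

**Lemma 2.** *With probability at least $1/2$, for all $j,l,v$,*
$$|L_{j,l}(v)|\le k^2\qquad\text{and}\qquad M^lP_j(c,v)\le k^2\ \text{ for all }c\in L_{j,l}(v).\tag{2}$$

In that case $|L(v)|\le k^4$.

### 3.2 The Rounding Theorem

**Theorem 1.** *There is a randomized algorithm with expected polynomial running time that, given an undirected graph, a range $R\le 2^k$ and a rational vector $(f,x,P)$, does one of the following.*

*(i) It returns a linear inequality, of bit size polynomial in $n$, that is violated by $(f,x,P)$ and satisfied by the profile of every labeling of range $R$.*

*(ii) It accepts, and returns a polynomial-time sampler for a function $\Phi:\Pi\to\mathbb R$. This function always satisfies $|\Phi-f|\le R/M^3$, and for every vertex $z$,*
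$$\Pr[\operatorname{osc}_z\Phi>k^4]\le M^9x_z+2^{-k}.$$

*(Proof Sketch)* Composing $f$ with a random staircase of slope $M$ gathers many small jumps into a few large ones. However, it also multiplies the ordinary unit increments by $M$. So we split $f$ around a nearby center $c$ into a *near* part, where the label is close to that of $c$, and a *far* part. The ordinary increments of the far part are very small around $c$, so this part can safely pass through a staircase. We recurse on both parts.

The choice of center varies over the graph. It is steered by test functions, which are rounded by the same recursion. The split is exactly additive and the tests are heavily scaled down, so the total cost grows by a factor of only $1+3/k$ per level. Taking all centers from the short lists $L(v)$ keeps the recursion polynomial in size. It also limits the number of parts into which a single jump is broken.

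## 4 Approximation for MinBudget

Guess the budget $B$. For each phase $i=0,\dots,k$, introduce variables $(f^i,x^i,P^i)$ for a profile of range $2^i$, subject to
$$\sum_{z\in V}x^i_z\le2^{i+1}B,\tag{3}$$
$$f^i(s)=0,\qquad f^i(v)=2^i\quad(v\in T),\tag{4}$$
$$f^i(v)\le2f^{i-1}(v)\quad(v\in V,\ i\ge1),\qquad f^i(uv)\le f^i(u)\quad(u\in V,\ uv\in E).\tag{5}$$

**Lemma 3.** *If $B\ge OPT$, there are labelings of ranges $2^0,\dots,2^k$ whose profiles satisfy (3)–(5).*

**Theorem 2.** *In the non-spreading model on undirected graphs, there is a randomized algorithm that runs in expected polynomial time and always saves $T$ with budget at most $64k^{113}\cdot OPT=O(\log^{113}n)\cdot OPT$.*

*(Proof Sketch)* The ellipsoid method finds a solution of (3)–(5) that Theorem 1 accepts in every phase. In phase $i$ we vaccinate the vertices at which the rounded function oscillates by more than $k^4$. This confines the infection to a level set of $f^i$ for $2^i/(2k^5)$ steps, which is long enough to carry out phase $i+1$.

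## A Open Problems

Is there a polylogarithmic approximation for directed graphs? There, the infection time can drop sharply along an arc at no cost. Our test functions are not monotone in the infection time, so they can turn such a drop into a rise. For undirected graphs, it would be interesting to know whether $O(\log n)$ is achievable, as it is for directed layered graphs.

## B Background on Linear Programming and Random Staircases

We use two standard facts; see [7].

**Ellipsoid method:** Suppose an oracle, given a rational vector in $\mathbb R^m$, either accepts it or returns a violated linear inequality of bit size at most $b$. With time and queries polynomial in $m$ and $b$, one finds either an accepted vector or a set of returned inequalities that has no real solution.

**Farkas' lemma:** If a rational system $Cw\le b$ is infeasible, one can find in polynomial time a vertex $y$ of $\{y\ge0: y^\top C=0,\ \sum_i y_i=1\}$ with $y^\top b<0$. Its bit size is polynomial in that of $C$.

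**Random staircase:** Given a period $e>0$, divide the line into cells $[me/M^2,(m+1)e/M^2)$, for $m\in\mathbb Z$. Choose a uniformly random block of $M$ cyclically consecutive residues modulo $M^2$. Let $S$ be the continuous function with $S(0)=0$ that has slope $M$ on the cells with these residues and slope 0 elsewhere.

**Lemma 4.** *$S$ is nondecreasing and $M$-Lipschitz, and $|S(t)-t|\le e$. For $t<t'$,*
$$\mathbb E[S(t')-S(t)]=t'-t,\qquad \Pr[S(t')>S(t)]\le\frac1M+\frac1{M^2}+\frac{t'-t}{e}.$$

*Proof.* $S$ fixes all multiples of $e$, and each cell is steep with probability $1/M$. The interval $[t,t']$ meets $m\le(t'-t)M^2/e+2$ cells. At most $m+M-1$ of the $M^2$ blocks make one of these cells steep. ∎

## C Proofs from Section 3

### Proof of Lemma 1

We have $0<K_j<1$ and $K_j(0)\le e^{-k^2}\le\nu$. If $z\in F$, then (1) is trivial. Otherwise $|g(u)-g(v)|\le1$, so $P_j(c,u)/P_j(c,v)\le e^{1/(k\rho_j)}\le1+k^{-2}$, because $\rho_j>M^5$. ∎

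### Proof of Lemma 2

Fix $j,l,v$. The size bound is trivial if $|\Pi|\le k^2$, so assume otherwise. For an integer $y$, let $m(y)$ be the expected number of points with score at least $y$. Then $m(y-1)\le2m(y)$. Take the largest $y$ with $m(y)\ge2k$, so that $m(y-6)\le2^8k$.

The probability that no score reaches $y$ is at most $e^{-2k}$. The probability that at least $k^2$ scores reach $y-6$ is at most $(2^8k)^{k^2}/(k^2)!\le e^{-2k}$. If neither happens, then $|L_{j,l}(v)|\le k^2$.

There are at most $k^22^k$ triples $(j,l,v)$, and $\Pr[\max_c r_c>2k]\le2^{-k}$. So with probability at least $1/2$, all lists are short and all $r_c\le2k$. Finally, $\sigma_{j,l}(v,v)\ge-M^l\nu\ge-1$. Hence every $c\in L_{j,l}(v)$ has $M^lP_j(c,v)\le r_c+7\le k^2$. ∎

### Proof of Theorem 1

If an inequality of Lemma 1 fails, we return it. Otherwise we redraw the $r_c$ until (2) holds, and keep them fixed from then on.

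#### Step 1: The tree of pieces

We define a rooted tree whose nodes are called *pieces*. A piece $N$ has a scale $j$ and a gain $a$, both 0 at the root. It is a leaf if $j=J$ or $a=A$. Otherwise, for each *center* $c\in\Pi$, it has the following children:

- $\mathrm{near}(N,c)$, with scale $j+1$ and gain $a$;
- $\mathrm{far}(N,c)$, $\mathrm{den}(N,c)$, and $\mathrm{dist}(N,c,l)$ for $0\le l\le a+2$, all with scale $j$ and gain $a+1$. We call these children *amplified*.

We omit the arguments $(N,c,l)$ when they are clear. In formulas about $N$, the letters $j$ and $a$ denote its scale and gain. The *tolerance* of $N$ is $e_N=\rho_jM^{-a-3}$, so every child has tolerance $e_N/M$.

The *centers of a piece* are those used on its path from the root. We keep a piece only if all its centers lie in $L(u)\cup L(v)$ for some $u,v\in\Pi$. For fixed $u,v$ this leaves at most $M$ children per piece, and the depth is at most $J+A$. So we keep at most $2^{2k}\cdot2M^{J+A}=n^{O(1)}$ pieces.

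#### Step 2: An auxiliary linear system

For each kept piece $N$ we introduce variables $f_N(v)$, $\delta_v(N)$, $q_{v,i,c}(N)$ and $y_{z,i}(N)$. Here $v,c\in\Pi$ and $z\in V$, with $0\le i<J$ for $q$ and $0\le i\le J$ for $y$. We call each of the maps $\delta_v$, $q_{v,i,c}$, $y_{z,i}$ a *probe*. The constraints, for every probe $\varphi$ and all kept pieces, are
$$0\le\varphi(N)\le\varphi(\mathrm{root}),\qquad\varphi(\mathrm{near})+\varphi(\mathrm{far})=\varphi(N),\tag{6}$$
$$\varphi(\mathrm{den})\le M^{-2}\varphi(N),\qquad\varphi(\mathrm{dist})\le M^{l-a-3}\varphi(\mathrm{root}),\tag{7}$$
$$\delta_v(\mathrm{root})=1,\qquad q_{v,i,c}(\mathrm{root})=P_i(c,v),\qquad y_{z,i}(\mathrm{root})\le M^2\rho_ix_z,\tag{8}$$
$$\delta_v(\mathrm{far})=q_{v,j,c}(N),\qquad\delta_v(\mathrm{dist})\le M^{l-a-3}P_j(c,v),\tag{9}$$
$$f_{\mathrm{root}}=f,\qquad f_{\mathrm{near}}+f_{\mathrm{far}}=f_N,\tag{10}$$
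$$f_{\mathrm{den}}(v)=e_NM^{a+1}\delta_v(\mathrm{far}),\qquad f_{\mathrm{dist}}(v)=e_NM^lP_j(c,v),\tag{11}$$
$$\operatorname{osc}_zf_N\le3\delta_z(N)+y_{z,j}(N)+\nu\quad\text{if all centers of $N$ lie in }L(z).\tag{12}$$
Constraint (12) stands for one linear inequality per ordered pair of points of $\Pi(z)$.

**Claim 1.** *For any lists with $|L(v)|\le k^4$, the system (6)–(12) is feasible when $(f,x,P)$ is the profile of a labeling $(g,F)$.*

*Proof.* We attach functions $H_N,Z_N:\mathbb R\to\mathbb R$ to each piece. At the root, $H(t)=t$ and $Z=1$. With $\kappa(t)=K_j(t-g(c))$, the children of $N$ receive the following functions.

| Child | $H$ | $Z$ |
|---|---|---|
| near | $t\mapsto\int_0^t(1-\kappa)H_N'$ | $(1-\kappa)Z_N$ |
| far | $H_N-H_{\mathrm{near}}$ | $\kappa Z_N$ |
| den | $e_NM^{a+1}\kappa Z_N$ | $M^{-2}\kappa Z_N$ |
| dist | $e_NM^l\kappa$ | $M^{l-a-3}\kappa(1-\kappa)$ |

Each $Z_N$ is a constant in $(0,1]$ times at most $k$ translates of functions $K_{j'}$ or $1-K_{j'}$ with $j'\le j$. Hence $0<Z_N\le1$, and $\ln Z_N$ is $(1/\rho_j)$-Lipschitz.

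Also, $H_N$ is Lipschitz with $|H_N'|\le Z_N$ almost everywhere. For near and far this follows by induction. For den it follows from $H=\rho_jZ$, and for dist from the formula for $|K_j'|$.

Let $U_{z,0}=[0,R]$. For $i\ge1$, let $U_{z,i}$ be the set of $t\in[0,R]$ within distance $2k^3\rho_{i-1}$ of $g(c)$ for some $c\in L(z)$. In both cases $U_{z,i}$ has length at most $4k^7M\rho_i\le M^2\rho_i$. Set
$$f_N(v)=H_N(g(v)),\qquad \delta_v(N)=Z_N(g(v)),$$
$$q_{v,i,c}(N)=Z_N(g(v))P_i(c,v),\qquad y_{z,i}(N)=x_z\int_{U_{z,i}}Z_N .$$
Each probe is a nonnegative linear functional of $Z_N$, so (6)–(11) follow from the table.

It remains to check (12). If $z\notin F$, the labels on $\Pi(z)$ lie in an interval of length at most 1 containing $g(z)$. On that interval $Z_N\le3Z_N(g(z))$, so $\operatorname{osc}_zf_N\le3\delta_z(N)$.

If $z\in F$, then $\operatorname{osc}_zf_N\le\int_0^RZ_N$, which settles the case $j=0$. For $j\ge1$, induction on the table shows that $Z_N$ has a factor $1-K_{j'}(\cdot-g(c))$, where $j'\ge j-1$ and $c$ is a center of $N$. Since $c\in L(z)$, this factor is at most $e^{-k^2}$ on $[0,R]\setminus U_{z,j}$. That set therefore contributes at most $Re^{-k^2}\le\nu$ to the integral. ∎

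The algorithm solves (6)–(12) for the given vector. The system has polynomial size, and $(f,x,P)$ enters only its right-hand side, affinely. If it is infeasible, Farkas' lemma and Claim 1 give an inequality as in (i). Otherwise we accept and fix a solution. From here on we use only (1), (2) and (6)–(12).

#### Step 3: The sampler

Independently, give each amplified piece $N$ a random staircase $S_N$ of period $e_N$, and each non-leaf piece a uniform integer $\theta_N\in\{0,\dots,k^7-1\}$.

We define $\Phi_N(v)$ from the leaves upward, whenever the centers of $N$ lie in $L(u)\cup L(v)$ for some $u$. For amplified pieces, write $\widehat\Phi_N=S_N\circ\Phi_N$. At a leaf, $\Phi_N=f_N$.

At a non-leaf $N$, the *candidates* at $v$ are the pairs $(l,c)$ with $l\le a+2$ and $c\in L_{j,l}(v)$. There are at most $k^3$ of them. For each candidate, define
$$\tilde\sigma(l,c)=r_c-\widehat\Phi_{\mathrm{dist}(N,c,l)}(v)/e_N,\qquad\tilde\delta(c)=\widehat\Phi_{\mathrm{den}(N,c)}(v)/e_N,$$
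$$\alpha(l,c)=\min\Big\{1+\tilde\sigma(l,c)-\max_{c'\in L_{j,l}(v)}\tilde\sigma(l,c'),\ \ 3-\tilde\delta(c)\Big\}.$$
Let $\beta(l,c)$ be $k^7\alpha(l,c)-\theta_N$, truncated to $[0,1]$. Thus $\beta=0$ if $\alpha\le0$, and $\beta=1$ if $\alpha=1$.

Consider a scan of the candidates in order of increasing $l$, with ties broken by a fixed order on $\Pi$. On reaching a candidate, the scan halts with probability $\beta(l,c)$. Let $p_c(v)$ be the probability that it halts at a candidate with center $c$. We compute these numbers exactly; the scan itself is not sampled. Set
$$\Phi_N(v)=\sum_cp_c(v)\Psi_c(v),\qquad\text{where }\ \Psi_c=\Phi_{\mathrm{near}(N,c)}+\widehat\Phi_{\mathrm{far}(N,c)} .$$
The output is $\Phi=\Phi_{\mathrm{root}}$. Bit sizes grow by a factor $k^{O(1)}$ per level of the tree, and $k^{O(J+A)}=n^{O(1)}$, so sampling takes polynomial time.

Let $l_N(v)$ be the least $l$ such that $M^{a+1}\delta_v(\mathrm{far}(N,c))\le1$ for all $c\in L_{j,l}(v)$. By (9), (6), (8) and (2), every $c\in L_{j,l}(v)$ has $\delta_v(\mathrm{far})\le P_j(c,v)\le k^2M^{-l}$. Hence $l_N(v)\le a+2$.

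**Claim 2.** *We always have $|\Phi_N-f_N|\le e_N$. At a non-leaf, $|\Psi_c-f_N|\le3e_N/M$, and the scan at $v$ halts by level $l_N(v)$.*

*Proof.* Use induction from the leaves. By Lemma 4, each amplified child $N'$ has $|\widehat\Phi_{N'}-f_{N'}|\le2e_N/M$. With (10), this gives the bound on $\Psi_c$. With (11), it gives
$$|\tilde\sigma(l,c)-\sigma_{j,l}(c,v)|\le2/M,\qquad|\tilde\delta(c)-M^{a+1}\delta_v(\mathrm{far})|\le2/M.\tag{13}$$
At level $l_N(v)$, the candidate maximizing $\tilde\sigma$ therefore has $\alpha=1$. So the scan halts by that level, and $\Phi_N(v)$ is a convex combination of the values $\Psi_c(v)$. ∎

Since $e_{\mathrm{root}}=R/M^3$, the first assertion of (ii) follows.

#### Step 4: The pieces that matter at one vertex

Fix $z\in V$. Write $\operatorname{osc}$, $\delta$ and $l_N$ for $\operatorname{osc}_z$, $\delta_z$ and $l_N(z)$. We assign deterministic weights $\pi$ from the top down, starting with $\pi(\mathrm{root})=1$.

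A non-leaf piece of positive weight is *stopped* if $M^{l_N}x_z>1$. Leaves and stopped pieces are *terminal*. If $N$ has positive weight and is not terminal, its children are weighted as follows.

- The pieces $\mathrm{near}(N,c)$ and $\mathrm{far}(N,c)$ each get weight $\pi(N)\Pr[p_c(z)>0]$.
- The pieces $\mathrm{den}(N,c)$ and $\mathrm{dist}(N,c,l)$ with $l\le l_N$ and $c\in L_{j,l}(z)$ each get weight $\pi(N)$. We call them the *tests* of $N$. There are at most $k^3$ of each kind.

All other pieces get weight 0. From now on, statements and sums about pieces refer to those of positive weight. All their centers lie in $L(z)$.

**Claim 3.** *Every piece has $M^a\delta(N)\le4$. At a non-terminal piece, $\sum_c\Pr[p_c(z)>0]\le1+1/k$.*

*Proof.* The first bound holds at the root. It passes to near by (6) and to den by (7). For dist it follows from (9) and (2). A far child has positive weight only if $\tilde\delta(c)<3$ in some outcome, and then (13) gives the bound.

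The values $\alpha$ do not depend on $\theta_N$. So each candidate has $0<\beta<1$ with probability at most $k^{-7}$. If no candidate does, exactly one $p_c(z)$ is positive. The expected number of positive $p_c(z)$ is thus at most $1+k^3\cdot k^3\cdot k^{-7}$. ∎

**Claim 4.** *At a non-terminal piece $N$,*
$$\operatorname{osc}\Phi_N\le\sum_cp_c(z)\big(\operatorname{osc}\Phi_{\mathrm{near}}+\operatorname{osc}\widehat\Phi_{\mathrm{far}}\big)+\sum_{\text{tests }N'}\operatorname{osc}\widehat\Phi_{N'} .$$

*Proof.* Let $u\in\Pi(z)$ and $l\le l_N$, so that $M^lx_z\le1$. Write $\sigma=\sigma_{j,l}$. By (1) and (2), every $c\in L_{j,l}(u)$ has $\sigma(c,z)\ge\sigma(c,u)-2$. The same holds with $u$ and $z$ exchanged.

Suppose $c$ has deficit at most 2 at $u$, and let $c^*$ have the best score at $z$. Then
$$\sigma(c,z)\ge\sigma(c,u)-2\ge\sigma(c^*,u)-4\ge\sigma(c^*,z)-6,$$
so $c\in L_{j,l}(z)$. By (13), a point with deficit above 2 at $u$ does not maximize $\tilde\sigma$ there, and has $\alpha<0$. Hence replacing $L_{j,l}(u)$ by $L_{j,l}(z)$, for all $l\le l_N$, does not change the scan at $u$.

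Let $\Delta$ be the maximum of $\operatorname{osc}\widehat\Phi_{N'}$ over the tests. For $l\le l_N$, the values of $\beta(l,c)$ at $u$ and at $z$ differ by at most $2k^7\Delta/e_N$. Run both scans with the same random numbers. Since the scan at $z$ halts by level $l_N$, we get $\sum_c|p_c(u)-p_c(z)|\le4k^{10}\Delta/e_N$. Now
$$\Phi_N(u)=\sum_cp_c(z)\Psi_c(u)+\sum_c\big(p_c(u)-p_c(z)\big)\big(\Psi_c(u)-f_N(u)\big).$$
By Claim 2, the last sum has absolute value at most $12k^{10}\Delta/M\le\Delta/2$. Taking the oscillation over $u\in\Pi(z)$ proves the claim. ∎

The next claim shows that the losses of the recursion stay bounded.

**Claim 5.** *For each depth $d$, with sums over the pieces at that depth:*

*(a) $\sum\pi(N)M^{-a/2}\le8$;*

*(b) $\sum\pi(N)\varphi(N)\le(1+3/k)^d\varphi(\mathrm{root})\le21\varphi(\mathrm{root})$ for every probe $\varphi$;*

*(c) $\sum_{\text{non-leaves}}\pi(N)M^{l_N-a}\le k^7M^2$.*

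*Proof.* By Claim 3, the sum in (a) grows by a factor of at most $1+1/k+3k^3/\sqrt M\le1+2/k$ per level. As $d<k$, this proves (a).

We prove (b) and (c) together. Part (b) holds for $d=0$. Assume it holds at depth $d$.

In (c), the pieces with $l_N=0$ contribute at most 8, by (a). If $l_N=l+1$ with $l\ge0$, then by (9) some $c\in L_{j,l}(z)$ has $M^{a+1}q_{z,j,c}(N)>1$. Hence $M^{l_N-a}\le M^{l+2}q_{z,j,c}(N)$. Applying (b) to the probes $q_{z,j,c}$, and then (8) and (2), bounds the sum in (c) by
$$8+\sum_{j,l}\ \sum_{c\in L_{j,l}(z)}21M^{l+2}P_j(c,z)\le8+21k^6M^2\le k^7M^2 .$$

Now consider (b) at depth $d+1$. By (6) and Claim 3, the near and far children contribute at most $1+1/k$ times the sum at depth $d$. By (7), the den children contribute at most $k^3M^{-2}\le1/k$ times that sum. By (7) and (c), the dist children contribute at most $k^3M^{-3}\cdot k^7M^2\varphi(\mathrm{root})\le\varphi(\mathrm{root})/k$. Adding these gives (b). ∎

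#### Step 5: Bounding the oscillation

For an amplified piece, let $\mu_N=\operatorname{osc}\widehat\Phi_N/\operatorname{osc}\Phi_N$, with $0/0=0$. Then $0\le\mu_N\le M$. Conditionally on all randomness other than $S_N$, Lemma 4 gives
$$\mathbb E\,\mu_N\le1,\qquad\Pr[\mu_N>0]\le\frac1M+\frac1{M^2}+\frac{\operatorname{osc}\Phi_N}{e_N}.\tag{14}$$

Give each child $N'$ of a non-terminal piece $N$ a coefficient $\gamma_{N'}$. It is $p_c(z)$ for a near child, $p_c(z)\mu_{N'}$ for a far child, and $\mu_{N'}$ for a test. Claim 4 then reads
$$\operatorname{osc}\Phi_N\le\sum_{N'}\gamma_{N'}\operatorname{osc}\Phi_{N'}.$$

For a terminal piece, define
$$W_N=3\delta(N)+2M^{-a-1},\qquad Y_N=y_{z,j}(N)+2e_N\cdot\mathbf 1[N\text{ is stopped}],$$
and call the piece *loud* if $Y_N>M^{-a-1}$. For a non-terminal piece, define
$$W_N=\sum_{N'}\gamma_{N'}W_{N'},\qquad Y_N=\sum_{N'}\gamma_{N'}Y_{N'}.$$
Let $X_N$ be the event that some downward path from $N$, possibly of length 0, reaches a loud terminal piece using only positive coefficients. Then
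$$\operatorname{osc}\Phi_N\le W_N+Y_N\ \text{ always},\qquad\operatorname{osc}\Phi_N\le W_N\ \text{ outside }X_N.\tag{15}$$
For terminal pieces, (15) follows from (12), Claim 2 and $\nu\le M^{-A-1}$. For the others it follows by induction.

**Claim 6.** *Every piece satisfies $\mathbb E\exp(M^aW_N/k^2)\le2$.*

*Proof.* Let $\Lambda_N$ be the logarithm of this expectation, and let $h=k-\operatorname{depth}(N)\ge1$. We show by induction from the terminal pieces that
$$\Lambda_N\le k^{-2}(1+1/k)^h\big(3M^a\delta(N)+h/k\big).\tag{16}$$
By Claim 3, the right side is at most $36/k^2\le1/k$, so this suffices. For terminal pieces, (16) is immediate.

Let $N'$ be an amplified child of $N$. Convexity gives $e^{\mu t/M}\le1+(\mu/M)(e^t-1)$ for $0\le\mu\le M$. By (14) and $0\le\Lambda_{N'}\le1/k$,
$$\ln\mathbb E\exp(M^a\mu_{N'}W_{N'}/k^2)\le\frac{e^{\Lambda_{N'}}-1}M\le(1+1/k)\frac{\Lambda_{N'}}M.$$

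Condition on $\theta_N$ and on all randomness in the subtrees of the den and dist children, including their staircases. This fixes the numbers $p_c(z)$ and the test terms of $W_N$. The near and far subtrees are independent of these and of each other. Jensen's inequality for the weights $p_c(z)$ therefore gives
$$\Lambda_N\le\max_c\Big\{\Lambda_{\mathrm{near}}+(1+1/k)\frac{\Lambda_{\mathrm{far}}}M\Big\}+2k^3\cdot\frac2{kM}.$$
Insert (16) for the children, and use $\delta(\mathrm{near})+\delta(\mathrm{far})=\delta(N)$. We obtain
$$\Lambda_N\le k^{-2}(1+1/k)^h\Big(3M^a\delta(N)+\frac{(h-1)(1+1/M)}k\Big)+\frac{4k^2}M .$$
This implies (16), because $(1+4k^4)/M\le1/k$. ∎

**Claim 7.** $\Pr[X_{\mathrm{root}}]\le M^9x_z+2^{-k-1}$.

*Proof.* Put $\xi_N=M^{-a}\Pr[X_N]$, and let $N'$ be an amplified child of $N$. The inequality $t\le k^4+k^2e^{(t-k^4)/k^2}$ and Claim 6 give
$$\mathbb E\big[\mathbf 1_{X_{N'}}M^{a+1}W_{N'}\big]\le k^4\Pr[X_{N'}]+\nu .$$
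The event $X_{N'}$ does not depend on $S_{N'}$. Also $e_{N'}=\rho_jM^{-a-4}$ and $\rho_j>M^5$. So (14) and (15) give
$$\Pr[X_{N'},\ \mu_{N'}>0]\le\Big(\frac1M+\frac{1+k^4}{M^2}\Big)\Pr[X_{N'}]+\frac{\nu}{M^2}+\frac{M^{a+4}\,\mathbb E Y_{N'}}{\rho_j}.$$
Multiplying by $M^{-a}$,
$$M^{-a}\Pr[X_{N'},\ \mu_{N'}>0]\le(1+1/k)\xi_{N'}+\nu M^{-a-1}+M^4\,\mathbb E Y_{N'}/\rho_j .$$

Now bound $\Pr[X_N]$ by a union bound over the children of $N$. The event $p_c(z)>0$ is independent of the near and far subtrees, so child $N'$ enters with the factor $\pi(N')/\pi(N)$. Unrolling this recursion and using $(1+1/k)^k\le3$, we get
$$\Pr[X_{\mathrm{root}}]\le3\sum_{\text{terminal}}\pi(N)\xi_N+3\sum_{\text{amplified}}\pi(N)\Big(\nu M^{-a}+\frac{M^4\,\mathbb EY_N}{\rho_j}\Big).\tag{17}$$

We bound both sums in terms of
$$Y^*=\sum_{\text{terminal}}\pi(N)Y_N/\rho_j .$$
Apply Claim 5(b) and (8) for each depth and each scale. The terms $y_{z,j}(N)$ then contribute at most $21k^2M^2x_z$ to $Y^*$. A stopped piece has $2e_N/\rho_j=2M^{-a-3}\le2M^{l_N-a-3}x_z$. By Claim 5(c), these terms contribute at most $2k^8x_z/M\le x_z$. Hence
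$$Y^*\le22k^2M^2x_z .$$

In the first sum of (17), only loud pieces contribute, and each has $\xi_N=M^{-a}$. There are three cases.

- Pieces with $a=A$ contribute at most $8kM^{-A/2}\le8k2^{-2k}$ in total, by Claim 5(a).
- A loud piece with $j=J$ has $M^{-a}<MY_N\le M^6Y_N/\rho_J$.
- A stopped piece has $M^{-a}=M^3e_N/\rho_j\le M^3Y_N/\rho_j$.

So the first sum is at most $M^6Y^*+8k2^{-2k}$.

In the second sum, the terms $\nu M^{-a}$ total at most $8k\nu$, by Claim 5(a). Independence and (14) give
$$\pi(N)\,\mathbb EY_N\le\sum_{N'}\pi(N')\,\mathbb EY_{N'},$$
where $N'$ ranges over the children of a non-terminal piece $N$. Moreover, $\rho_j$ does not increase down the tree, and each terminal piece has at most $k$ ancestors, counting itself. So the remaining terms total at most $kM^4Y^*$.

Altogether,
$$\Pr[X_{\mathrm{root}}]\le3(M^6+kM^4)\cdot22k^2M^2x_z+24k(2^{-2k}+\nu)\le M^9x_z+2^{-k-1}.\qquad∎$$

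By Claim 6 and Markov's inequality, $\Pr[W_{\mathrm{root}}>k^4]\le2e^{-k^2}\le2^{-k-1}$. Together with (15) and Claim 7, this gives $\Pr[\operatorname{osc}_z\Phi>k^4]\le M^9x_z+2^{-k}$. Theorem 1 is proved. ∎

## D Proofs from Section 4

### Proof of Lemma 3

Take a strategy of budget $B$ that saves $T$. Let $t(v)$ be the time at which vertex $v$ is infected, or $\infty$ if it never is. For an edge, put $t(uv)=\min\{t(u),t(v)\}$. Define
$$g^i=\min\big\{2^i,\ \max\{0,\ t-2^i+1\}\big\},$$
and let $F^i$ be the set of vertices vaccinated by step $2^{i+1}$.

Let $z\notin F^i$ and $uz\in E$. If $t(u)\ge2^{i+1}-1$, then $g^i(uz)=g^i(z)$. Otherwise $z$ is still unvaccinated in step $t(u)+1$, so $t(z)\le t(u)+1$. In both cases $g^i(z)-1\le g^i(uz)\le g^i(z)$. Hence $(g^i,F^i)$ is a labeling of range $2^i$.

Constraints (3), (4) and the second part of (5) are immediate. For the first part of (5), note that $g^i(v)>0$ implies $t(v)\ge2^i$, and so $g^{i-1}(v)=2^{i-1}$. ∎

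### Proof of Theorem 2

For $B=1,2,\dots$, run the ellipsoid method with the following oracle. It checks (3)–(5) and then applies Theorem 1 to each phase. It returns any violated inequality that it finds, and otherwise accepts.

If $B\ge OPT$, the profiles from Lemma 3 satisfy every inequality that the oracle can return. We therefore obtain an accepted vector for some $B\le OPT\le n$. Put $\Gamma=2k^5$ and proceed as follows.

1. For each phase $i$, sample $\Phi^i$ and let $D_i=\{z\in V:\operatorname{osc}_z\Phi^i>k^4\}$. Repeat until $|D_i|\le2^{i+3}M^9B$.
2. List the vertices of $D_0$, then those of $D_1$, and so on.
3. In each time-step, take the next $B'=32\Gamma M^9B=64k^{113}B$ entries of the list, and vaccinate those that are vulnerable.

By Theorem 1 and (3), $\mathbb E|D_i|\le2^{i+1}M^9B+1\le2^{i+2}M^9B$. Each sample therefore succeeds with probability at least $1/2$, and the expected running time is polynomial. Since $|D_0|+\dots+|D_i|\le2^{i+4}M^9B$, all of $D_i$ has been processed by step $\lceil2^{i-1}/\Gamma\rceil$.

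It remains to show that $T$ is saved. Let $V_{-1}=\{s\}$, and for $0\le i\le k$ let
$$V_i=\Big\{v\in V:\ f^i(v)\le\frac{i+1}{k+2}\,2^i\Big\}.$$
By (4) and (5), every $v\in V_{i-1}$ has $f^i(v)\le\frac i{k+2}2^i$. Thus the sets $V_i$ are nested. By (4), $V_k$ is disjoint from $T$.

*Claim.* For $-1\le i\le k$, no vertex outside $V_i$ is infected before time $2^i/\Gamma$.

*Proof.* This is clear for $i=-1$. Let $i\ge0$, and suppose that $w\notin V_i$ is infected at time $b$. Take a path $s=v_0,v_1,\dots,v_b=w$ on which each $v_m$ is infected at time $m$. Let $v_a$ be its last vertex in $V_{i-1}$, so that $a<b$.

By induction, none of $v_{a+1},\dots,v_b$ is infected before step $\lceil2^{i-1}/\Gamma\rceil$. So none of them lies in $D_i$, since it would have been vaccinated in time.

Consider the sequence of points
$$v_av_{a+1},\quad v_{a+1}v_{a+2},\quad\dots,\quad v_{b-1}v_b,\quad v_b .$$
Any two consecutive points lie in a common set $\Pi(v_m)$ with $m>a$. Hence
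$$\Phi^i(w)-\Phi^i(v_av_{a+1})\le(b-a)k^4 .$$
On the other hand, (5) gives $f^i(v_av_{a+1})\le f^i(v_a)\le\frac i{k+2}2^i$, while $f^i(w)>\frac{i+1}{k+2}2^i$. Since $|\Phi^i-f^i|\le2^i/M^3$,
$$\Phi^i(w)-\Phi^i(v_av_{a+1})\ge2^i\Big(\frac1{k+2}-\frac2{M^3}\Big)\ge\frac{2^i}{2k}.$$
Therefore $b\ge2^i/(2k^5)=2^i/\Gamma$. ∎

Every finite infection time is less than $n$, while $2^k/\Gamma\ge n^2/\Gamma>n$. So no vertex outside $V_k$ is ever infected. The strategy saves $T$ with budget $B'\le64k^{113}\cdot OPT$. ∎
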